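# A Linear Threshold for Tractable Semantics of Individuals in the CLASSIC Description Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLASSIC description logic obtains polynomial-time subsumption by letting an individual denote a set of "realizations" instead of a single object. This paper determines, up to a constant factor, how many realizations must be allowed, assuming P ≠ NP. For descriptions of total size $n$, allowing more than $n$ realizations per individual gives exactly the subsumption relation of CLASSIC's semantics. In contrast, every relation that is sound for the standard semantics and complete for the semantics with $n/100$ realizations per individual is coNP-hard. The lower bound uses set descriptions and attribute equalities, over a fixed vocabulary with four individuals. It follows from a sharper gap. For every fixed $\gamma>0$, it is NP-hard to tell whether a description with $\ell$ occurrences of a set description can be satisfied with one realization per individual, or needs at least $(1-\gamma)\ell$ realizations in all.

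## 1. Introduction to Individuals in Descriptions

Description logics define classes of objects by means of composite terms, and applications often need such terms to mention particular individuals. For example, the description

$$\begin{aligned}&\forall\mathsf{home}{:}(\{\mathsf{Paris\ Rome}\}\sqcap \mathsf{zone}:1)\ \sqcap\\ &\forall\mathsf{office}{:}(\{\mathsf{Paris\ Rome}\}\sqcap \mathsf{zone}:2)\ \sqcap\\ &\forall\mathsf{club}{:}(\{\mathsf{Paris\ Rome}\}\sqcap \mathsf{zone}:3)\end{aligned}$$

places the values of three attributes in one of two cities. Since zone is also an attribute, the three values must differ. Under the standard semantics, where each individual is one object, the description is therefore incoherent.

Reasoning of this kind makes subsumption coNP-hard (Lenzerini & Schaerf, 1991; Borgida & Patel-Schneider, 1994). The CLASSIC system avoids it. Borgida and Patel-Schneider account for the inferences that the system does draw by a *modified semantics*, in which individuals denote disjoint sets of objects, their *realizations*. They give a polynomial-time subsumption algorithm for this semantics. The description above becomes coherent, because Paris may have one realization in zone 1 and another in zone 2.

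### 1.1 On the Tractability of Stronger Semantics

The modified semantics puts no limit on the number of realizations. Imposing a limit $k$ gives a scale of semantics, with the standard one at $k=1$. The smaller $k$ is, the more subsumptions hold. An implementer who wants to improve on CLASSIC might use this scale in two ways:

- *Adopt a bounded semantics*, and look for an algorithm that is sound and complete for it.
- *Use a bounded semantics as a guarantee.* The algorithm may draw any inference that is valid in the standard semantics, and must draw those that are valid with $k$ realizations. Whenever it misses an inference, the user knows that there is a counter-model with at most $k$ realizations of each individual.

The second course includes the first and is far less demanding. It leaves the algorithm free on all the questions where the two semantics disagree, so the intractability of either semantics does not rule it out. One might hope that it is feasible for some large constant $k$, or for $k=\sqrt n$ or $k=n/\log n$, where $n$ is the size of the input.

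We show that it is infeasible even for $k=n/100$, unless P = NP. On the other hand, the guarantee for $k>n$ is precisely the one that the modified semantics already gives. On this scale, the semantics of CLASSIC is optimal up to a constant factor.

### 1.2 Outline

Section 2 defines the bounded semantics and proves that more than $n$ realizations never make a difference (Theorem 1).

Section 3 studies how far the nodes of a graph can be identified when its edges denote functions. We construct graphs for which it is NP-hard to tell whether two values suffice, or almost all of a designated set of nodes must remain distinct (Theorem 2). The one deep result that we use is the hardness of label cover. The construction also needs a family of codes, which is built in the appendix.

Section 4 translates these graphs into descriptions. A direct translation uses two individuals. A second translation, with four individuals, makes the size of the description linear in the number of realizations at stake (Theorem 3). This gives the main result (Theorem 4).

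## 2. CLASSIC with Bounded Individuals

We use the language of Borgida and Patel-Schneider (1994, Sections 2 and 4). Descriptions are built from concept names, including THING, CLASSIC-THING, NOTHING and the host concepts, by the following constructors.

| Syntax | Constructor |
|---|---|
| $C\sqcap D$ | Intersection |
| $\forall p{:}C$ | Value restriction |
| $\ge j\,R$, $\le j\,R$ | Number restrictions |
| $A_1\circ\dots\circ A_i=B_1\circ\dots\circ B_j$ | Equality restriction |
| $p:I$ | Fills restriction |
| $\{I_1\dots I_m\}$ | Set description |

Here $R$ is a role, the $A$'s and $B$'s are attributes, and $p$ is a role or an attribute. The two chains in an equality are non-empty. The members of a set are either all classic individuals or all host values.

**Definition 1** *A* world *has a domain divided into a classic realm and a host realm. Atomic concepts denote sets of classic elements. Roles denote relations, and attributes total functions, from the classic realm to the domain. Host concepts have fixed extensions, and a host value denotes the singleton containing itself. Classic individuals denote pairwise disjoint, non-empty sets of classic elements, called their* realizations. *Two elements are* congruent *if they are equal or realize the same individual.*

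*Intersection has its usual meaning, and a set description denotes the union of the extensions of its members. The restrictions hold only of classic elements. Such an element satisfies:*

- $\forall p{:}C$ *if all its $p$-fillers are in $C$;*
- $p:I$ *if some $p$-filler is in the extension of $I$;*
- *a number restriction if its fillers fall into the required number of congruence classes;*
- *an equality if both chains, applied from left to right, are defined and lead to the same element.*

**Definition 2** *A* $k$-world *is a world in which every individual has at most $k$ realizations. We write $C\sqsubseteq_k D$ if the extension of $C$ is contained in that of $D$ in every $k$-world, and $C\sqsubseteq_\infty D$ if this holds in every world.*

Thus $\sqsubseteq_1$ is standard subsumption with unique names, and $\sqsubseteq_\infty$ is subsumption under the modified semantics.¹ The *size* $|C|$ is the number of occurrences in $C$ of names of concepts, roles, attributes and individuals. Descriptions are written out in full, without defined concepts. For a word $w=p_1\dots p_r$, we abbreviate $\forall p_1{:}\dots\forall p_r{:}E$ by $\forall w{:}E$. If $w$ consists of attributes, $d\cdot w$ is the value of this chain at $d$.

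¹ The published rules for $\sqsubseteq_\infty$ miss some inferences about host values, such as $A=B$ from $A:1\sqcap B:1$. None of our proofs depends on those rules, and our hard instances contain no host values.

### 2.1 Linearly Many Realizations Suffice

Nested number restrictions can call for exponentially many fillers. However, the fillers of a role can share almost all of their structure.

**Theorem 1** *Let $n=|C|+|D|$. If $k>n$, then $C\sqsubseteq_k D$ if and only if $C\sqsubseteq_\infty D$.*

**Proof:** Suppose that $d$ is in $C$ but not in $D$ in a world $\mathcal I$. It suffices to construct an $(n+1)$-world $\mathcal J$ with such an element.

*Constraints.* Distribute value restrictions over intersections. Each description becomes an intersection of terms $\forall w{:}E$, where $E$ is neither an intersection nor a value restriction. For each term, record the *constraint* $(w,E)$, together with $(w',\text{CLASSIC-THING})$ for every proper prefix $w'$ of $w$. An element is in the description exactly when, for each of its constraints $(w,E)$, everything reached from that element along $w$ is in $E$.

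Let $W$ contain the words $w$ of all constraints $(w,E)$ of $C$ and $D$, and also $wp$ when $E$ is a number or fills restriction on $p$. This set is closed under prefixes. Each of its non-empty words is determined by an occurrence of a role or attribute name, so $|W|\le n+1$.

*Selection.* Replace each classic element $x$ by copies $(x,i)$, for $i\ge0$, which belong to the same concept names and individuals as $x$. The attribute values of $(x,i)$ are the copies in layer $i$ of those of $x$. Its role fillers are the copies in layer $i+1$. Host elements serve as their own copies. By induction on descriptions, $(x,i)$ satisfies the same descriptions as $x$. We may therefore assume that $\mathcal I$ is layered in this way.

Some constraint of $D$ is violated by a path from $d$. This path takes at most one role step from each layer. Hence we can select one filler for each element and role that has any, in such a way that the path uses only selected fillers. For $w\in W$, let $d_w$ be the element reached from $d$ along $w$ using selected fillers, if there is one.

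*Construction.* Consider each pair $(z,R)$ such that $z=d_w$ for some $w$ with $wR\in W$, and $z$ has a selected $R$-filler $y$. In $\mathcal J$, the $R$-fillers of $z$ are $y$, the old host fillers, and one new classic element for every other congruence class of old fillers. We call this element the *substitute* for the class. It realizes the same individual as the members of the class, if they realize one.

If $y$ is classic, the substitutes receive the concept names, attribute values and role fillers that $y$ has in $\mathcal J$. Otherwise these are arbitrary. Finally, remove every old classic element other than the $d_w$ from the extensions of individuals. Give one new realization to any individual left with none.

To count realizations, charge $d_w$ to $w$, and charge the substitutes for $(z,R)$ to a word $wR\in W$ with $d_w=z$. The elements charged to one word are pairwise non-congruent. So each individual has at most $|W|$ realizations.

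*Verification.* For a constraint $(w,E)$ of $C$ or $D$, the element $d_w$ is in $E$ in $\mathcal J$ if and only if it is in $E$ in $\mathcal I$. Indeed, concept names and attributes are unchanged, all the selected elements $d_{w'}$ keep their individuals, and the relevant role fillers represent each old congruence class once. In particular, the violating path survives, and $d$ is not in $D$.

Now let $(w,E)$ be a constraint of $C$. In $\mathcal I$, all elements reached along proper prefixes $w'$ of $w$ are classic. By induction on $w'$, the elements reached along $w'$ in $\mathcal J$ are $d_{w'}$ and substitutes having the same fillers as $d_{w'}$. An element reached along $w$ is therefore $d_w$, or a host element reached along $w$ in $\mathcal I$, or a substitute for the class of a classic element $x$ reached along $w$ in $\mathcal I$.

Elements of the first two kinds are in $E$. In the third case $x$ is in $E$ in $\mathcal I$, which settles the matter if $E$ is THING or a set description. Otherwise $E$ holds only of classic elements, and depends only on their concept names and fillers. Then $d_w$ is classic, and the substitute shares these with it. Thus $d$ is in $C$. ∎

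## 3. Folding Attribute Graphs

Equality restrictions allow a description to specify a graph whose edges are attributes. If there are few realizations, then many nodes must denote the same element, and each such identification forces others. We first isolate this process from the syntax of descriptions.

**Definition 3** *An* attribute graph *is a finite directed multigraph with labelled edges and two marked nodes $o^-$ and $o^+$. A* folding *is a function $\chi$ on its nodes such that*

1. *$\chi(o^-)\ne\chi(o^+)$; and*
2. *if two edges have the same label and their sources have the same value under $\chi$, then so do their targets.*

### 3.1 Translating Circuits to Graphs

Attribute graphs can evaluate monotone conditions on the identifications made among a set $X$ of nodes. The method is essentially the simulation of circuits by unification due to Dwork, Kanellakis and Mitchell (1984).

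**Definition 4** *A* test *on $X$ is a pair $(Y,Z)$ of subsets of $X$. It is true of a function $\chi$ on $X$ if $\chi(y)=\chi(z)$ for some $y\in Y$ and $z\in Z$. A* test circuit *is a circuit of AND and OR gates, of any fan-in, whose inputs are tests and whose output is an OR gate. An empty AND is true and an empty OR is false.*

A test circuit $\Gamma$ is turned into an attribute graph $G_\Gamma$ by the following rules. The nodes are the elements of $X$, together with new nodes that include $g^-$ and $g^+$ for every test or gate $g$.

1. For a test $g=(Y,Z)$, take a new label. With this label, draw an edge from each node of $Y$ to $g^-$, and from each node of $Z$ to $g^+$.
2. For each input $f$ of an OR gate $g$, take a new label, and draw edges $f^-\to g^-$ and $f^+\to g^+$ with it.
3. For an AND gate $g$ with $r$ inputs, create nodes $g_0,\dots,g_r$, where $g^-=g_0$ and $g^+=g_r$. For the $i$th input $f$, take a new label, and draw edges $f^-\to g_{i-1}$ and $f^+\to g_i$ with it.

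The marked nodes are those of the output gate $o$.

**Lemma 1** *The circuit $\Gamma$ is false of the restriction to $X$ of any folding of $G_\Gamma$. Conversely, every $\chi:X\to\{0,1\}$ of which $\Gamma$ is false extends to a folding with values in $\{0,1\}$.*

**Proof:** In a folding, induction on the circuit shows that $\chi(g^-)=\chi(g^+)$ whenever $g$ is true. Hence the output is false.

For the converse, put $\chi(g^-)=0$, and put $\chi(g^+)=0$ exactly when $g$ is true. For an AND gate, put $\chi(g_i)=0$ exactly when its first $i$ inputs are all true.

Consider two edges with the same label, distinct targets, and sources of equal value. Under rule 1, the test is true. Under rules 2 and 3, the input $f$ is true. In each case the targets receive equal values. The marked nodes receive different values because the output is false. ∎

### 3.2 Label Cover and Codes

An instance of *label cover* is a bipartite multigraph, an alphabet $\Sigma$, and a partial function $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$ from a left vertex to a right vertex. An assignment $\lambda$ of symbols to vertices satisfies $e$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the instance, written $\mathrm{val}$, is the largest fraction of edges that one assignment satisfies.

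We use the following result of Dinur and Steurer (2014, Corollary 1.4 of the arXiv version), which builds on work of Moshkovitz and Raz (2010).

> For every constant $c>0$, it is NP-hard to distinguish instances of size $N_0$, with alphabet size at most $N_0$, that have value 1 from those that have value at most $(\log N_0)^{-c}$.

Logarithms are to base 2. Take $c=8$, and let $N$ be the least power of two that is at least $N_0^2$. Replace each edge of relative weight $\omega$ by $\lfloor\omega N\rfloor$ or $\lceil\omega N\rceil$ copies, making $N$ edges in all. This preserves value 1 and changes any value by at most $1/N_0$.

We may thus assume that there are exactly $N$ edges and at most $N$ vertices, that $\Sigma$ is a subset of the field $\mathbb F_N$, and that

$$\mathrm{val}=1\qquad\text{or}\qquad \mathrm{val}\le(\log N)^{-7}.$$

We also assume throughout that $N$ is sufficiently large, since instances below a fixed size can be solved directly.

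Our plan is to group the nodes into blocks. A block has several permitted two-colourings, one for each of a small set of *positions*. Identifying two nodes of a block should rule out some position. The difficulty is that a folding can also identify nodes of different blocks, and two blocks with the same structure could be laid on top of each other at no cost. The second property below prevents this.

**Lemma 2** *Let $Q$ be a sufficiently large power of two, and let $t\le Q^{Q/2}$. In time polynomial in $s=Q^Q$ one can construct a set $\mathit{Pos}$ of size $Q^3$, a set $\Omega$ of size $s$, and functions $c_1,\dots,c_t:\mathit{Pos}\times\Omega\to\{0,1\}$, such that:*

1. *For every $b$ and all distinct $x,y\in\Omega$, some $p$ has $c_b(p,x)\ne c_b(p,y)$.*
2. *For $b\ne b'$ and any function $\phi:\mathit{Pos}\to\mathit{Pos}$, there are at most $sQ^{-Q/4}$ elements $x$ for which some $y$ satisfies $c_b(p,x)=c_{b'}(\phi(p),y)$ for all $p$.*

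The proof is given in Appendix A.

### 3.3 The Construction

Let $t=N^3$, and let $Q$ be the least power of two with $Q^{Q/8}\ge t$. By minimality, $(Q/2)^{Q/16}<t$. Consequently

$$Q<16\log t=48\log N,\qquad t^8\le s=Q^Q\le t^{32}.$$

Apply Lemma 2, and identify $\mathit{Pos}$ with the bit strings of length $3\log Q$. For $\mu,\eta\in\mathbb F_N$, let $h_{\mu,\eta}(\beta)$ be the first $3\log Q$ bits of $\mu\beta+\eta$. This gives a family of $N^2$ hash functions from $\Sigma$ to $\mathit{Pos}$. The values of a random member are uniform and pairwise independent.

A *block* is a pair $b=(e,h)$ consisting of an edge and a member of this family. There are $t$ blocks. Each has its own function $c_b$ and its own copy $X_b$ of $\Omega$. Let $X$ be the disjoint union of the $X_b$. Its size $q=ts$ is a power of two, and is polynomial in $N$.

For $\sigma\in\{0,1\}$, let $X_b^{p,\sigma}$ be the set of $x\in X_b$ with $c_b(p,x)=\sigma$. For a left vertex $u$, let $\Sigma_u$ be the set of symbols on which $\pi_e$ is defined for all edges $e$ at $u$. The circuit $\Gamma$ has the following gates, where $v$ is a right vertex and $\beta\in\Sigma$:

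$$\begin{aligned}
\mathrm{Clash}(b,p,b',p')&=(X_b^{p,0},X_{b'}^{p',1})\ \vee\ (X_b^{p,1},X_{b'}^{p',0}),\\
\mathrm{Dead}(b,p)&=\mathrm{Clash}(b,p,b,p)\ \vee\ \bigvee_{b'\ne b}\ \bigwedge_{p'}\mathrm{Clash}(b,p,b',p'),\\
\mathrm{Lost}(v,\beta)&=\bigvee_{e\text{ at }v}\ \bigvee_h\mathrm{Dead}((e,h),h(\beta)),\\
\Gamma&=\bigvee_u\ \bigwedge_{\alpha\in\Sigma_u}\ \bigvee_{e=(u,v)}\mathrm{Lost}(v,\pi_e(\alpha)).
\end{aligned}$$

Two positions clash if they give different colours to some pair of identified nodes. A position is dead if it clashes with itself, or with every position of some other block. The circuit is true if the symbols lost in this way leave some left vertex without a possible symbol.

There are $O(t^2Q^6)$ tests, gates and wires, and each test contributes at most $2s$ edges. Since $t\le q^{1/9}$ and $Q=O(\log q)$, the graph $G_\Gamma$ has $O(qtQ^6)=O(q^{3/2})$ nodes and edges. It can be constructed in polynomial time.

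### 3.4 Correctness of the Construction

**Theorem 2** *Fix $\gamma>0$, and let $N$ be sufficiently large. If $\mathrm{val}=1$, then $G_\Gamma$ has a folding with values in $\{0,1\}$. If $\mathrm{val}\le(\log N)^{-7}$, then every folding of $G_\Gamma$ takes at least $(1-\gamma)q$ distinct values on $X$.*

**Proof:** Suppose first that $\lambda$ satisfies all edges. For a block $b=(e,h)$ with $e=(u,v)$, let $p_b=h(\lambda(v))$, and put $\chi(x)=c_b(p_b,x)$ for $x\in X_b$.

Then $\mathrm{Clash}(b,p_b,b',p_{b'})$ is false for all $b$ and $b'$. Hence every $\mathrm{Dead}(b,p_b)$ is false, and so is every $\mathrm{Lost}(v,\lambda(v))$. For each $u$, the choice $\alpha=\lambda(u)$ falsifies the conjunction for $u$. Thus $\Gamma$ is false, and Lemma 1 supplies the folding.

Now suppose that $\mathrm{val}\le(\log N)^{-7}$, and let $\chi$ be any folding. By Lemma 1, $\Gamma$ is false. Let $\mathrm{Live}(v)$ be the set of $\beta$ for which $\mathrm{Lost}(v,\beta)$ is false. Call a block *intact* if none of its positions is dead. We proceed in three steps.

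*Most live sets are large.* Since $\Gamma$ is false, each left vertex $u$ has a symbol $\alpha_u$ such that $\pi_e(\alpha_u)\in\mathrm{Live}(v)$ for all edges $e=(u,v)$. Assign $\alpha_u$ to $u$, and assign a uniformly random element of $\mathrm{Live}(v)$ to each non-isolated right vertex $v$. An edge at $v$ is satisfied with probability $1/|\mathrm{Live}(v)|$. Therefore

$$\frac1N\sum_{e=(u,v)}\frac1{|\mathrm{Live}(v)|}\le\mathrm{val}.\tag{1}$$

*Most blocks are intact.* Fix an edge $e$ at $v$. If $h$ maps $\mathrm{Live}(v)$ onto $\mathit{Pos}$, then $(e,h)$ is intact, by the definition of Lost.

For a fixed position $p$ and a random $h$, the number of live symbols mapped to $p$ has mean $|\mathrm{Live}(v)|/Q^3$. By pairwise independence, its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $Q^3/|\mathrm{Live}(v)|$. Summing over the $Q^3$ positions and applying (1), we find that the fraction of blocks that are not intact is at most $Q^6\,\mathrm{val}$.

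*Most nodes of an intact block are identified with no other node of $X$.* Let $b$ be intact. No position of $b$ clashes with itself, so by Lemma 2(1), $\chi$ is injective on $X_b$.

Let $b'$ be any other block. For every $p$ there is a position $\phi(p)$ such that $\mathrm{Clash}(b,p,b',\phi(p))$ is false. If $x\in X_b$ and $y\in X_{b'}$ have $\chi(x)=\chi(y)$, it follows that $c_b(p,x)=c_{b'}(\phi(p),y)$ for all $p$. By Lemma 2(2), at most $sQ^{-Q/4}\le s/t^2$ nodes of $X_b$ have such a partner in $X_{b'}$. Summing over $b'$, at most $s/t$ nodes of $X_b$ share their value with another node of $X$.

The number of values on $X$ is therefore at least

$$(1-Q^6\,\mathrm{val})(1-1/t)\,q.$$

Since $Q^6\,\mathrm{val}\le48^6/\log N$, this is at least $(1-\gamma)q$ for large $N$. ∎

## 4. Translating Graphs to Descriptions

Our descriptions use one role $\mathsf R$ and seven attributes, $\mathsf 0,\mathsf 1,\mathsf S,\mathsf A,\mathsf T,\mathsf P_1,\mathsf P_2$. A binary word stands for the corresponding chain of the attributes $\mathsf 0$ and $\mathsf 1$.

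### 4.1 Describing a Graph

Write $q=2^a$, and identify $X$ with $\{0,1\}^a$. Give the other nodes $\nu$ of $G_\Gamma$, and its edge labels $f$, distinct binary words $w_\nu$ and $w_f$ of a common length $O(\log q)$. Put $\mathrm{path}(x)=\mathsf Sx$ for $x\in X$, and $\mathrm{path}(\nu)=\mathsf Aw_\nu$ for the other nodes. Let $K$ be the intersection of the following descriptions:

1. $\forall\,\mathrm{path}(\nu){:}\text{CLASSIC-THING}$, for every node $\nu$;
2. $\mathrm{path}(\nu)\circ w_f=\mathrm{path}(\nu')$, for every edge from $\nu$ to $\nu'$ with label $f$;
3. $\forall\,\mathrm{path}(o^-){:}(\ge1\,\mathsf R)$ and $\forall\,\mathrm{path}(o^+){:}(\le0\,\mathsf R)$.

Then $|K|=O(q^{3/2}\log q)$, and $K$ mentions no individuals.

**Lemma 3** *If $d$ is in $K$ in any world, then $\nu\mapsto d\cdot\mathrm{path}(\nu)$ is a folding. Conversely, given a folding $\chi$ with values in $\{0,1\}$, there is a world with an instance $d$ of $K$ and distinct classic elements $y_0,y_1$ such that $d\cdot\mathrm{path}(\nu)=y_{\chi(\nu)}$ for all $\nu$.*

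**Proof:** The first claim holds because attributes are functions, and no element satisfies both $\ge1\,\mathsf R$ and $\le0\,\mathsf R$.

For the converse, start with distinct classic elements $d$, $d\cdot\mathsf S$, $d\cdot\mathsf A$, $y_0$ and $y_1$. The binary words of one fixed positive length can be made to lead from an element to any prescribed destinations, by using new elements for their non-empty proper prefixes.

In this way, let $x$ lead from $d\cdot\mathsf S$ to $y_{\chi(x)}$, and let $w_\nu$ lead from $d\cdot\mathsf A$ to $y_{\chi(\nu)}$. For every edge from $\nu$ to $\nu'$ with label $f$, let $w_f$ lead from $y_{\chi(\nu)}$ to $y_{\chi(\nu')}$. These last requirements are consistent because $\chi$ is a folding. Give $y_{\chi(o^-)}$ an $\mathsf R$-filler, and give $y_{\chi(o^+)}$ none. All remaining attribute values are arbitrary. ∎

### 4.2 Adding the Individuals

With two individuals, we can simply require every node of $X$ to realize one of them. Let $C_2$ be the intersection of $K$ with the $q$ descriptions

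$$\forall\mathsf Sx{:}\{\mathsf I_0\ \mathsf I_1\},\qquad x\in X.$$

The size of $C_2$ is dominated by $K$, and is more than linear in $q$. To remedy this, we let *pairs* of nodes realize individuals. There are $q^2$ pairs, but they can all share one copy of $K$.

Listing the pairs with their addresses would still cost a logarithmic factor, so we generate them by a tree of short equalities. Let

$$B_{2a}=\{\mathsf I_{00}\ \mathsf I_{01}\ \mathsf I_{10}\ \mathsf I_{11}\}.$$

For $0\le i<2a$, let $(j,j')$ be $(1,2)$ if $i<a$ and $(2,1)$ otherwise. Define $B_i$ to be the intersection, over $\sigma\in\{\mathsf 0,\mathsf 1\}$, of

$$\forall\sigma{:}B_{i+1}\ \sqcap\ (\sigma\circ\mathsf P_j=\mathsf P_j\circ\sigma)\ \sqcap\ (\sigma\circ\mathsf P_{j'}=\mathsf P_{j'}).$$

Finally, let

$$C_4=K\ \sqcap\ \forall\mathsf T{:}B_0\ \sqcap\ (\mathsf T\circ\mathsf P_1=\mathsf S)\ \sqcap\ (\mathsf T\circ\mathsf P_2=\mathsf S).$$

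For a binary word $w$ of length at most $2a$, let $w^{(1)}$ consist of its first $\min(|w|,a)$ letters, and let $w^{(2)}$ be the rest. By induction on $|w|$, the equalities of $C_4$ outside $K$ say precisely that

$$d\cdot\mathsf Tw\mathsf P_j=d\cdot\mathsf Sw^{(j)}\qquad\text{for all such }w\text{ and }j=1,2.\tag{2}$$

**Theorem 3** *Fix $\gamma>0$ and $m\in\{2,4\}$. Consider descriptions $C$, over a fixed vocabulary with $m$ individuals, whose only set description lists these individuals and occurs $\ell$ times. It is NP-hard to distinguish the following two cases:*

1. *$C$ has an instance in some 1-world.*
2. *In every world in which $C$ has an instance, the $m$ individuals have at least $(1-\gamma)\ell$ realizations in all.*

*For $m=4$, this holds even when $|C|<21\ell$.*

**Proof:** Apply Theorem 2 with $\gamma/2$ in place of $\gamma$, and take $C=C_m$. Then $\ell=q$ for $m=2$, and $\ell=q^2$ for $m=4$.

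Suppose that $\mathrm{val}=1$. Take a folding $\chi$ with values in $\{0,1\}$, and the world provided by Lemma 3. For $C_2$, let $y_0$ and $y_1$ be the only realizations of $\mathsf I_0$ and $\mathsf I_1$.

For $C_4$, add four elements $z_{\sigma\tau}$, for $\sigma,\tau\in\{0,1\}$, as the only realizations of the $\mathsf I_{\sigma\tau}$. Put $z_{\sigma\tau}\cdot\mathsf P_1=y_\sigma$ and $z_{\sigma\tau}\cdot\mathsf P_2=y_\tau$. For $|w|<2a$, let $d\cdot\mathsf Tw$ be a new element, with its $\mathsf P_j$-values defined by (2). For $x,x'\in X$, put $d\cdot\mathsf Txx'=z_{\chi(x)\chi(x')}$. Then (2) also holds for words of length $2a$, and $d$ is in $C_4$.

Suppose instead that $\mathrm{val}\le(\log N)^{-7}$, and let $d$ be an instance of $C$ in any world. By Lemma 3 and Theorem 2, there are at least $(1-\gamma/2)q$ distinct elements $d\cdot\mathsf Sx$. For $C_2$, each of these is a realization.

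For $C_4$, each element $d\cdot\mathsf Txx'$ is a realization. By (2), its values for $\mathsf P_1$ and $\mathsf P_2$ are $d\cdot\mathsf Sx$ and $d\cdot\mathsf Sx'$. Hence there are at least $(1-\gamma/2)^2q^2\ge(1-\gamma)\ell$ distinct realizations.

It remains to bound the size. We have $|B_{2a}|=4$ and $|B_i|=2|B_{i+1}|+16$, so $|B_0|=20\ell-16$. The rest of $C_4$ has size $O(q^{3/2}\log q)=o(\ell)$. ∎

The bound $(1-\gamma)\ell$ cannot be raised beyond $\ell$ for these descriptions. If $C_m$ has an instance in any world, only $\ell$ or fewer elements are required to be realizations. It does not matter which individuals they realize, since $\ge1\,\mathsf R$ and $\le0\,\mathsf R$ do not depend on congruence. They can therefore be shared out so that each individual has at most $\ell/m$ realizations.

### 4.3 Intractability of All Intermediate Relations

We can now prove the main result.

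**Theorem 4** *Let $k(n)=\max(1,\lfloor n/100\rfloor)$. Let $\preceq$ be any relation between descriptions such that, for all $C$ and $D$, with $n=|C|+|D|$,*

$$C\sqsubseteq_{k(n)}D\quad\Longrightarrow\quad C\preceq D\quad\Longrightarrow\quad C\sqsubseteq_1D.$$

*Then $\preceq$ is coNP-hard under polynomial-time many-one reductions. This holds even for $D=\text{NOTHING}$ and descriptions $C$ over a fixed vocabulary of seven attributes, one role and four individuals.*

**Proof:** Use Theorem 3 with $m=4$ and $\gamma=1/10$, and let $D$ be NOTHING. Then $n\le21\ell$, and we may assume that $n\ge100$.

In case 1, $C\sqsubseteq_1D$ fails, so $C\preceq D$ fails. In case 2, a $k(n)$-world gives the four individuals at most $4n/100\le0.84\ell$ realizations, whereas an instance of $C$ needs at least $0.9\ell$. Hence $C\sqsubseteq_{k(n)}D$, and so $C\preceq D$. ∎

The vocabulary is fixed and the only numbers used are 0 and 1, so the length of these descriptions in bits is also linear in $n$.

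The theorem also limits proof-theoretic accounts of incomplete reasoners, such as that of Borgida (1992). Suppose that a proof system, with proofs checkable in polynomial time, is sound for the standard semantics and has polynomial-size proofs of all subsumptions $C\sqsubseteq_{k(n)}D$. The pairs having proofs within that size bound form a relation in NP to which Theorem 4 applies. So no such system exists unless NP = coNP.

## 5. Summary, Related Work, and Conclusions

This paper locates the point at which a bound on realizations ceases to be compatible with efficient reasoning. Above $n$, the bound has no effect on CLASSIC's subsumption relation. At $n/100$, and hence at every smaller bound, no polynomial-time reasoner can be both complete for it and sound for the standard semantics, unless P = NP. Particular sound rules can still be added to CLASSIC, but no tractable collection of them achieves this guarantee.

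The earlier lower bounds of Lenzerini and Schaerf (1991) and Borgida and Patel-Schneider (1994) concern $k=1$. We know of no previous study of the relations between $\sqsubseteq_k$ and $\sqsubseteq_1$, but some bounds can be derived from graph colouring. One restricts an attribute for each vertex to a set of $m$ colours, and gives adjacent vertices incompatible properties. The resulting description is coherent in a $k$-world exactly when the graph is $mk$-colourable.

With a growing number of individuals, the theorem of Zuckerman (2007) then gives hardness for $k=n^{1/2-\epsilon}$. With three individuals, the recent hardness of colouring three-colourable graphs with any constant number of colours (OpenAI, 2026) gives hardness for every constant $k$. For fixed $m$, this route cannot give a linear bound, because $m$-colourable graphs can be coloured efficiently with a sublinear number of colours (Wigderson, 1983).

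The closest analogue that we know is the problem of finding a smallest automaton consistent with a sample (Pitt & Warmuth, 1993; see also Dumitru, Yoshinaka, & Shinohara, 2026). Chalermsook, Laekhanukit and Nanongkai (2014) use graph products to obtain a gap of $n^\epsilon$ against $n^{1-\epsilon}$ for that problem. Our passage from nodes to pairs is a product construction in the same spirit. The gap here is between a constant and a linear quantity, for a different problem in which equalities let distant identifications interact.

Several other ingredients are standard. The layering in Theorem 1 is a form of unravelling, and inequality (1) is the usual decoding of lists in reductions from label cover. Pairwise independent hashing goes back to Carter and Wegman (1979). Making progress by excluding one of a few candidates is reminiscent of membership comparability (Sivakumar, 1999). The codes are concatenated codes (Forney, 1966), with inner codes found by limited independence (Alon, Babai, & Itai, 1986).

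Our lower bound depends on equality restrictions, and its linear form uses four individuals. We leave open whether the threshold is still linear without equalities, or with only two individuals.

## A. Construction of the Codes

We prove Lemma 2. Let $L=7\log Q$, and take $Q$ large enough that $4<L\le\sqrt Q$. We first find a family of small matrices with no large submatrices in common.

A *type* is an element of $\mathbb F_Q^2$. For each type $\tau$ we construct a binary matrix $M_\tau$ with $Q^2$ rows, and with columns indexed by $\mathbb F_Q$. The first $Q$ rows form an identity matrix, and the other rows are called *free*. We require the following property.

> (∗) Let $\tau\ne\tau'$. Take distinct free rows $i_1,\dots,i_L$ and distinct columns $j_1,\dots,j_L$. Take any rows $i'_1,\dots,i'_L$ and columns $j'_1,\dots,j'_L$, with repetitions allowed. Then $M_\tau(i_r,j_{r'})\ne M_{\tau'}(i'_r,j'_{r'})$ for some $r,r'$.

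Suppose that the entries of all the free rows are uniform and $2L^2$-wise independent bits. Fix the types, rows and columns in (∗). The $L^2$ entries of $M_\tau$ are uniform and independent, even after conditioning on the entries of $M_{\tau'}$ involved. Thus all the comparisons agree with probability $2^{-L^2}=Q^{-7L}$. There are at most $Q^4\cdot Q^{4L}\cdot Q^{2L}$ choices of types, rows and columns. So (∗) fails with probability at most $Q^{4-L}<1$.

There are fewer than $Q^5$ free entries. Index them by distinct elements of $\mathbb F_{Q^5}$, and take the first bits of the values of a random polynomial of degree less than $2L^2$. This gives the required independence with only $Q^{10L^2}$ sample points. Each point can be checked in time $Q^{O(L)}$. Exhaustive search therefore finds matrices satisfying (∗) in time $2^{O(\log^3Q)}$, which is polynomial in $Q^Q$.

Now choose distinct polynomials $f_1,\dots,f_t$ over $\mathbb F_Q$ of degree less than $Q/2$. Let $\Omega$ be the set of vectors $x=(x_g)_{g\in\mathbb F_Q}$ with entries in $\mathbb F_Q$, and let $\mathit{Pos}=\mathbb F_Q\times\{1,\dots,Q^2\}$. Define

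$$c_b((g,i),x)=M_{(g,f_b(g))}(i,x_g).$$

Distinct vectors differ in some coordinate $g$, where a row of the identity matrix separates them. This proves property 1.

For property 2, fix $b\ne b'$ and $\phi$. Call $x$ *matched* if some $y$ satisfies $c_b(p,x)=c_{b'}(\phi(p),y)$ for all $p$. There are at least $Q/2$ elements $g$ with $f_b(g)\ne f_{b'}(g)$. Fix one of them, and put $\tau=(g,f_b(g))$.

As $i$ ranges over the $Q^2-Q$ free rows, the first component of $\phi(g,i)$ takes some value $g'$ at least $Q-1\ge L$ times. Choose distinct free rows $i_1,\dots,i_L$ with $\phi(g,i_r)=(g',i'_r)$, and put $\tau'=(g',f_{b'}(g'))$. Then $\tau'\ne\tau$, by the choice of $g$. If $x$ is matched by $y$, then

$$M_\tau(i_r,x_g)=M_{\tau'}(i'_r,y_{g'})\qquad\text{for }r=1,\dots,L.$$

If the matched vectors took $L$ distinct values in coordinate $g$, these values and the corresponding values $y_{g'}$ would contradict (∗).

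So in each of at least $Q/2$ coordinates, the matched vectors take fewer than $L$ values. Their number is at most $s(L/Q)^{Q/2}\le sQ^{-Q/4}$. ∎
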